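# Identifying Exact Regenerative Cycles in Polynomial Time for Markov Chains with Exponentially Many States

Claude

*Autonomous unpublished manuscript*

## Abstract

Regenerative algorithms for optimizing the average reward of a Markov chain mark their cycles by visits to a state $i^*$. This is exact whatever the transition probabilities are, but in a queueing network with $d$ stations every choice of $i^*$ can give cycles of length exponential in $d$. Faster constructions rely on a model of the chain and lose their exactness when the model is wrong. We show that speed and unconditional exactness can be had together. Given a nominal model in which neighboring states can be coupled without drifting apart, we construct a stopping rule that cuts one observed trajectory into identically distributed, one-dependent cycles for *every* irreducible chain. When the model is accurate to within an inverse polynomial, the cycles are short. For finite-buffer Jackson networks with external arrivals and departures at each station, their length is polynomial in $d$ at every load. The coupling hypothesis cannot be dropped: on expander graphs with $N$ vertices and large girth, every such rule needs $N^{\Omega(1)}$ steps.

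## 1 Introduction

The "batch" algorithm of Marbach and Tsitsiklis [15] estimates the gradient of the average reward from the cycles between visits to a state $i^*$. Campos-Náñez and Patek [5] observed that long cycles make the algorithm fail in practice, particularly in queueing applications, and they proved that $i^*$ can be changed on line without losing convergence. Their remedy presupposes that some state is visited often. In a system with many components there is usually no such state.

In this paper we ask how quickly regenerative cycles can be identified by *any* rule that shares the main virtue of $i^*$, which is that its validity does not depend on the transition probabilities. A short trajectory sees a negligible part of the state space, so one might expect that nothing much faster than waiting for $i^*$ is possible. We show that an exponential improvement is possible for a broad class of chains.

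Formally, let $X_0,X_1,\ldots$ be a Markov chain on a set $S$ of $N\ge2$ states, with transition matrix $P=P_\theta$ and rewards $g_x(\theta)$. We make the following assumptions.

**Assumption 1** *Each $P_\theta$ is irreducible.*

**Assumption 2** *The functions $P_\theta(x,y)$ and $g_x(\theta)$ are differentiable, and $\nabla P_\theta(x,y)=P_\theta(x,y)L_{xy}(\theta)$. The functions $g$, $\nabla g$ and $L$ are bounded.*

We write $\pi$ for the stationary distribution, $\lambda(\theta)=\sum_x\pi(x)g_x(\theta)$ for the average reward, and $\|\cdot\|$ for total variation distance. Assumption 2 is used only for gradient estimation.

**Definition 1** *A* regenerative rule *is a randomized stopping time $\tau\ge1$, defined without reference to $P$, with the following property. For every irreducible $P$ on $S$, $\tau$ is almost surely finite and the distribution $\nu_P$ of $X_\tau$ is the same for all initial states.*

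Waiting for $i^*$ is such a rule. Repeated application of any regenerative rule gives times $T_1<T_2<\cdots$ such that $X_{T_{j+1}}$ has law $\nu_P$ and is independent of the history up to $T_j$. The cycles between these times are therefore identically distributed and one-dependent.

Section 2 reviews earlier work and shows that such cycles support the gradient estimate of [15]. Section 3 gives a queueing example in which no choice of $i^*$ works. Section 4 describes our rule. Section 5 states the upper and lower bounds, and Section 6 returns to the example.

## 2 Background

### 2.1 Literature Review

When $P$ is known, splitting produces regenerations without waiting for a particular state [1, 16]. One-dependent cycles arise naturally from splitting and are a standard basis for regenerative simulation [10, 19]. If $P$ is replaced by an estimate, the regenerations are only approximate [3]. For known $P$, the least time in which a stopping rule can erase the initial state is the *forget time* of Lovász and Winkler [13]. Definition 1 asks for one rule that does this for all $P$.

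When $P$ is unknown, one can still stop a finite chain exactly in its stationary distribution [2, 12, 18]. The running times of these rules are governed by hitting or cover times. To our knowledge, no earlier rule valid for all $P$ is exponentially faster than waiting for the best single state. Testing a chain against a reference model from one trajectory likewise takes $\Omega(N)$ steps in the worst case [7, 21].

We use several known ideas. The weights of closed paths determine a chain up to a Doob transform (see [6] for the theory of such invariants). Successful couplings force bounded harmonic functions to be constant [11], and it often suffices to couple neighboring states [4]. Squared probabilities can be estimated from repetitions [9]. Simulating one coin from another is used for exact sampling in [2], and a rare but expensive correction is used in [8] to make an approximate sampler exact. Our main new step is Proposition 3. It combines closed paths and couplings into an observable bound on the error of a model, valid against every Markov chain.

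### 2.2 The "Batch" Gradient Estimate for a General Rule

Fix $\theta$ and an estimate $\tilde\lambda$ of $\lambda(\theta)$. After one application of a regenerative rule we may suppose that $X_0\sim\nu_P$. Apply the rule twice more, ending at times $T_1$ and $T_2$, and set

$$F=\sum_{n=1}^{T_1}L_{X_{n-1}X_n}\sum_{k=n}^{T_2-1}(g_{X_k}-\tilde\lambda)+\sum_{n=0}^{T_1-1}\nabla g_{X_n}.$$

**Proposition 1** *Under Assumptions 1–2, if $\max_xE_x[\tau^2]<\infty$, then*

$$E[F]=E[T_1]\nabla\lambda(\theta)+G\,(\lambda(\theta)-\tilde\lambda),\qquad G=E\Big[\sum_{n=1}^{T_1}(T_2-n)L_{X_{n-1}X_n}\Big].\tag{1}$$

Eqn. (1) has the same form as the identity on which [5, 15] rest, with no additional bias term. Since $|F|=O(T_2^2)$ for bounded $\tilde\lambda$, the variance of $F$ is controlled by the fourth moment of $\tau$.

## 3 The Limits of a Single Regeneration State

Consider a uniformized network of $d$ single-server stations, each holding at most $b\ge1$ customers, so that $S=\{0,\ldots,b\}^d$. Let the index $0$ denote the outside. At each step an event $(i,j)$, $i\ne j$, occurs with probability $a_{ij}$, and nothing happens with probability $a_{00}$. Event $(i,j)$ takes a customer from $i$, if $i=0$ or station $i$ is nonempty, and sends it to $j$. A customer sent to a full station is lost.

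We call this a *$p$-network* if $a_{00}$ and all the $a_{0j}$ and $a_{j0}$ are at least $p$, and every other $a_{ij}$ is zero or at least $p$. Reversibility and product form are not assumed.

**Proposition 2** *(a) Let $\sigma_j$ be the total probability of the events involving station $j$. If $a_{0j},a_{j0}\ge\kappa\sigma_j$ for all $j$, then every state has mean return time at least $e^{\kappa^2d}$.*

*(b) On any state space, suppose that a regenerative rule makes $X_\tau$ independent of $(X_0,\ldots,X_{\tau-1})$ for every $P$ with positive entries. Then there is a state $i^*$ such that either $X_\tau=i^*$ always, or $X_{\tau-1}=i^*$ always.*

By part (a), no adaptive choice of $i^*$ can find a good state in this example. By part (b), insisting on regeneration in the classical sense forces us to use a single state. This is why Definition 1 allows adjacent cycles to be dependent.

## 4 The Loop-and-Shadow Procedure

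In place of $i^*$, our rule is tuned by a *nominal model*. This consists of a transition matrix $Q$ on $S$, a Markov coupling $K(x,y;x',y')$ of $Q$ with itself, a lower bound $p\le1/2$ on the positive entries of $Q$, and positive integers $R$ and $s\le t$.

A *$Q$-path* is a path whose steps have positive probability under $Q$. We write $P(\gamma)$ and $Q(\gamma)$ for the products of transition probabilities along a path $\gamma$. Two states are *close* if they are equal or lie on a common closed $Q$-path of length at most $R$. Put

$$\Lambda=tp^{-R},\quad m=4R,\quad \eta=\frac1{40st},\quad \delta=(\eta p^m)^2,\quad \ell=2t+2m,\quad B=s+\frac{4stm}{\delta}.$$

The first issue is to check whether $P$ resembles $Q$ along the trajectory. It is not enough that the individual steps look like steps of $Q$, because a chain could follow one such sequence of steps deterministically. We use two other kinds of evidence.

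**Loops.** Let $\mathcal C(x)$ be the set of closed $Q$-paths from $x$ with length between $1$ and $m$. Let $\gamma\gamma$ denote $\gamma$ traversed twice, and define

$$\xi_j=\sum_{\gamma\in\mathcal C(X_j)}\Big(\mathbf 1\{X\text{ follows }\gamma\gamma\text{ from time }j\}-2Q(\gamma)\mathbf 1\{X\text{ follows }\gamma\text{ from time }j\}+Q(\gamma)^2\Big).$$

Each length contributes at most $2$ in absolute value, so $|\xi_j|\le2m$. By the Markov property,

$$E[\xi_j\mid X_0,\ldots,X_j]=V(X_j),\qquad V(x)=\sum_{\gamma\in\mathcal C(x)}(P(\gamma)-Q(\gamma))^2.\tag{2}$$

**Shadows.** A shadow is a fictitious second trajectory. When launched at time $j$, it starts from a state drawn from $Q(X_j,\cdot)$. If the shadow is at $y$ and the observed chain moves from $x$ to $x'$, the shadow moves to $y'$ with probability $K(x,y;x',y')/Q(x,x')$. It *succeeds* when it meets the observed chain. It *fails* if, before meeting, the chain takes a step with $Q(x,x')=0$, or the two cease to be close, or $t$ steps elapse.

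A *block* consists of $\ell$ observed transitions, with shadows launched at times $0,\ldots,s-1$. Its *score* is

$$Z=(\text{number of failed shadows})+\frac s\delta\sum_{j=0}^{2t-1}\xi_j,\qquad |Z|\le B.$$

The second issue is that a statistical check makes errors, while Definition 1 demands exactness. We cancel the remaining dependence on the initial state by a correction that is used very rarely. It relies on the following result of Nacu and Peres [17, Theorem 2 and Proposition 21].

> If $f:I\to(0,1)$ is real analytic on a closed interval $I\subset(0,1)$, then a coin of bias $f(q)$ can be simulated exactly from independent coins of unknown bias $q\in I$. The number of tosses has exponential tails, uniformly in $q$.

We call the case $f(q)=2q-\frac12$, $I=[\frac38,\frac58]$, *doubling*.

Fix a state $o$. Let $D=2sR$ and $H=3D(2/p)^D$, and set

$$n=\lceil10^4B^2\ln H\rceil,\quad J=\lceil80B\ln(16N)\rceil,\quad k=\lceil\log_2(2N)\rceil,\quad\beta=2^k/N\in[2,4).$$

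Let $u$ be the least odd integer exceeding $C_0\Lambda$, where $C_0$ is an absolute constant chosen in Section 5.

**Algorithm 1 (Loop-and-Shadow Regeneration)** *Steps 1–3 define subroutines, and Step 4 defines $\tau$.*

1. **(Round)** *Toss a fair coin.*

   (a) *On heads, choose $I$ uniformly from $\{0,\ldots,n-1\}$ and end the round after $I\ell+s$ transitions.*

   (b) *On tails, observe $n$ blocks. If their average score $\bar Z$ is at most $1/20$, end the round. Otherwise draw a state from $\mu=Q^s(o,\cdot)$ and end the round when the chain reaches it.*

2. **(Stage)** *Perform $J$ consecutive rounds. A stage* from $x$ *means waiting for $x$ and then performing a stage.*

3. **(Corrective Draw from $x$)** *Propose $y$ uniformly from $S$. To toss a basic coin, choose one of the following with equal probabilities: perform a stage from $x$ and report heads if it does not end at $y$, or perform a stage from $o$ and report heads if it ends at $y$. Apply doubling $k$ times, recursively, to the basic coin. Return $y$ if the resulting coin shows heads, and otherwise propose again.*

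4. **(Stopping)**

   (a) **(Normal Cycle)** *With probability $\beta^u/(1+\beta^u)$, perform $u$ stages and stop.*

   (b) **(Corrective Cycle)** *Otherwise set $y_0=X_0$, let $y_i$ be a corrective draw from $y_{i-1}$ for $i=1,\ldots,u$, and then stop when the chain reaches $y_u$.*

The algorithm never resets the chain and never evaluates $P$.

## 5 Main Result

We need the following assumption. It concerns only the nominal model, which the user chooses.

**Assumption 3**

1. *If $Q(x,y)>0$, then $x$ and $y$ are close.*
2. *For all $x,y$, we have $\|Q^s(x,\cdot)-Q^s(y,\cdot)\|\le1/10$.*
3. *If $Q(x,y)>0$, then with probability at least $1-1/(100s)$ the coupling $K$ started from $(x,y)$ meets within $t$ steps and stays close until it meets.*

Let $\varepsilon(P)=\max_x\|P(x,\cdot)-Q(x,\cdot)\|$. The letter $C$ denotes absolute constants.

**Theorem 1** *Under Assumption 3, the time $\tau$ of Algorithm 1 has the following properties.*

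*(a) It is a regenerative rule, and it has a finite fourth moment for every irreducible $P$.*

*(b) If $\varepsilon(P)\le1/(C\Lambda^{10})$, then $\max_xE_x[\tau^4]^{1/4}\le C\Lambda^{31}$.*

The bound involves neither the number of states nor any hitting time. Our second result shows that rapid mixing and short loops alone do not give such a bound, even when the rule is designed with the correct $P$ in mind.

**Theorem 2** *Let $P$ be the lazy simple random walk on a connected $(q+1)$-regular graph of girth $\Gamma$, where $q\ge2$. Every regenerative rule satisfies $E_\pi[\tau]\ge q^{\Gamma/8-1}/50$.*

The 6-regular Ramanujan graphs of [14] have girth at least $(\frac23-o(1))\log_5N$. Their lazy walks satisfy parts 1 and 2 of Assumption 3 with $p=1/12$, $R=2$ and $s=O(\log N)$. Nevertheless, Theorem 2 gives $E_\pi[\tau]\ge N^{1/12-o(1)}$.

Theorem 2 is proved in Appendix B. We prove Theorem 1 here from three propositions, which are established in Appendix A under Assumption 3.

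We first record some sizes. By part 2 of the assumption, any two states lead to a common state in $s$ steps. By part 1, each step can be undone in at most $R$ steps. Hence any state can be reached from any other by a $Q$-path of length at most $D$. Each state has at most $1/p$ successors, so $N\le2p^{-D}$. Since both $R$ and $R\ln(1/p)$ are at most $p^{-R}$, we obtain

$$\ln N,\ \ln H,\ k,\ \ell,\ m\le C\Lambda,\qquad B\le C\Lambda^9,\qquad J\le C\Lambda^{10},\qquad n\le C\Lambda^{19}.\tag{3}$$

The central fact is that the expected score bounds the error of the model, whatever the true chain is.

**Proposition 3** *For every transition matrix $P$ and every $x$,*

$$\|P^s(x,\cdot)-Q^s(x,\cdot)\|\le E_x[Z]+\tfrac1{20}.$$

*If $\varepsilon(P)\le1/(200mB)$, then $E_x[Z]\le1/50$.*

We say that a procedure *costs* at most $a$ if, given any past, the conditional $L^4$ norm of its duration is at most $a$. Costs add by Minkowski's inequality. Let $M_0(x,\cdot)$ be the law of the state at the end of a round begun at $x$.

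**Proposition 4** *For every irreducible $P$, any two rows of $M_0$ are at distance at most $1-1/(80B)$. If $\varepsilon(P)\le1/(200mB)$, then waiting for any given state costs at most $H$, and a round costs at most $n\ell+1$.*

A stage has transition matrix $M=M_0^J$. Define

$$\Delta(x,y)=M(x,y)-M(o,y),\qquad\tilde M(x,y)=\frac1N-\beta\Delta(x,y).$$

The maximal distance between rows is submultiplicative. Proposition 4 therefore gives $|\Delta(x,y)|\le1/(16N)$ for every irreducible $P$, and $\tilde M$ is a transition matrix.

**Proposition 5** *For every irreducible $P$, a corrective draw from $x$ has law $\tilde M(x,\cdot)$, given the past. If waiting for a state costs at most $H'$ and a stage costs at most $a$, then the draw costs at most $C^{k+1}(H'+a)$.*

**Proof of Theorem 1:** By Proposition 5, the law of $X_\tau$ given $X_0=x$ is row $x$ of

$$\frac{\beta^uM^u+\tilde M^u}{1+\beta^u}.\tag{4}$$

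Let $w$ be a row vector whose entries sum to zero. Then $w\tilde M=-\beta wM$, and this vector again sums to zero. Since $u$ is odd, $w\tilde M^u=-\beta^uwM^u$. Thus $w$ annihilates the matrix in Eqn. (4), and all its rows are equal. Hitting times of a finite irreducible chain have finite fourth moments, so rounds, stages and corrective draws have finite cost. This proves (a).

For (b), Eqn. (3) shows that $\varepsilon(P)\le1/(200mB)$. A stage therefore costs at most $a=J(n\ell+1)\le C\Lambda^{30}$. By Proposition 5 and Eqn. (3), a corrective cycle costs at most $ue^{C_1\Lambda}$, where $C_1$ is an absolute constant that does not depend on $C_0$. Such a cycle is chosen with probability at most $2^{-u}$. Taking $C_0=6C_1$, we conclude that

$$E_x[\tau^4]^{1/4}\le ua+2^{-u/4}ue^{C_1\Lambda}\le u(a+1)\le C\Lambda^{31}.\qquad\blacksquare$$

## 6 Discussion and Conclusions

We now return to the example of Section 3. The following corollaries are proved in Appendix C.

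**Corollary 1** *Every $p$-network $Q$ satisfies Assumption 3 with $R=4$ and with $\Lambda$ polynomial in $d$, $b$ and $1/p$. Suppose that the true chain is a $p$-network with unknown rates. Then, with probability at least $1-\zeta$, a pilot run of length $\mathrm{poly}(d,b,1/p)\ln(2/\zeta)$ yields a nominal network for which Algorithm 1 has polynomial cost.*

With Proposition 1, this gives gradient estimates that satisfy Eqn. (1) exactly and have polynomial cost and variance. Under the condition of Proposition 2(a), every fixed $i^*$ gives cycles of exponential mean length. If the observed chain is not a network of this kind at all, the cycles may be long, but they remain exact.

The method is not confined to queues.

**Corollary 2** *Let $Q$ be the random-scan Gibbs sampler for $d$ variables, with all single-site conditional probabilities at least a constant $c>0$. Suppose that the Dobrushin influences of each variable on the others sum to at most a constant $\alpha<1$. Then Assumption 3 holds with $\Lambda=d^{O(\log d)}$.*

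As with $i^*$ in [5], the tuning can be changed on line. Before each gradient estimate we may choose any nominal model satisfying Assumption 3, using all past data, and Eqn. (1) holds conditionally on that past. Some retuning is unavoidable as $\theta$ moves. Lemma 3 in Appendix B shows that one rule cannot be fast for two chains whose trajectories occupy disjoint regions.

These are complexity results. The exponents in Theorem 1 are large and have not been optimized, and we do not claim that Algorithm 1 is practical as it stands. Part 1 of Assumption 3 also excludes long tandem lines from the polynomial bound, since their transitions cannot be undone quickly. We do not know whether the bound in Corollary 2 can be made polynomial.

## A Proofs of the Intermediate Results

### A.1 Proof of Proposition 1

Let $v$ solve Poisson's equation $v=g-\lambda+Pv$. Recall from [15] that $\nabla\lambda=\pi((\nabla P)v+\nabla g)$.

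Condition on $X_0,\ldots,X_n$ and on the random choices of the first application of the rule. On $\{n\le T_1\}$, the conditional law of $X_{T_2}$ is $\nu_P$. By optional stopping, the conditional mean of $\sum_{k=n}^{T_2-1}(g_{X_k}-\lambda)$ is then $v(X_n)-\nu_Pv$. The event $\{n\le T_1\}$ is determined at time $n-1$, and the rows of $\nabla P$ sum to zero. Hence

$$E[F]=E\sum_{n=0}^{T_1-1}\big((\nabla P)v+\nabla g\big)(X_n)+G(\lambda-\tilde\lambda).$$

Since $X_0$ and $X_{T_1}$ have the same law, the expected occupation measure of $X_0,\ldots,X_{T_1-1}$ is invariant under $P$. It therefore equals $E[T_1]\pi$. ■

### A.2 Proof of Proposition 2

(a) Take a stationary version of the network and read its events backward from time $0$. Call an event *final* if it involves a station that no later event involves. There are at least $d/2$ final events. Given the events read so far, the next final event is *external*, meaning of the form $(0,j)$ or $(j,0)$, with probability at least $2\kappa$.

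Condition on the state just before the earliest final event and on all subsequent events, except for the directions of the external final events. These directions are independent, and each takes either value with probability at least $\kappa$. The direction at station $j$ affects only coordinate $j$ of $X_0$, and its two values give different results. Thus, if $W$ counts the external final events,

$$\pi(x)\le E[(1-\kappa)^W]\le(1-2\kappa^2)^{d/2}\le e^{-\kappa^2d}.$$

The mean return time to $x$ is $1/\pi(x)$.

(b) Let $c(\omega,y)$ be the probability that the rule, on observing a path $\omega$ followed by $y$, stops exactly then. This does not depend on $P$. If $\omega$ ends at $x$ and $c(\omega,\cdot)\ne0$, independence gives $\nu_P(y)\propto P(x,y)c(\omega,y)$. All nonzero vectors $c(\omega,\cdot)$ therefore have the same support.

If this support is a single state, the first alternative holds. Otherwise choose $y\ne y'$ in it, and consider two such paths ending at $x$ and $x'$. The ratio $P(x,y)/P(x,y')$ must be a fixed multiple of $P(x',y)/P(x',y')$ for all positive $P$. This forces $x=x'$. ■

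### A.3 Proof of Proposition 3

For a $Q$-path $\gamma$, put $r(\gamma)=P(\gamma)/Q(\gamma)$, and write $r(x,y)$ when $\gamma$ is a single step. The function $r$ is multiplicative under concatenation.

For close states $x,y$, fix a shortest $Q$-path $\gamma_{xy}$ from $x$ to $y$ and set $h(x,y)=r(\gamma_{xy})$. This path has length at most $R$. Note that $h(x,x)=1$, and that $h(x,y)=r(x,y)$ if $x\ne y$ and $Q(x,y)>0$.

Call $x$ *good* if $V(x)\le\delta$. Since $Q(\gamma)\ge p^m$ on $\mathcal C(x)$, a good state satisfies

$$|r(\gamma)-1|\le\eta\qquad\text{for all }\gamma\in\mathcal C(x).\tag{5}$$

**Lemma 1** *Suppose that $x$ is good, that $(x,y)$ and $(x',y')$ are close pairs, and that $Q(x,x')$ and $Q(y,y')$ are positive. Then*

$$(1-2\eta)\,r(x,x')h(x',y')\le h(x,y)r(y,y').$$

**Proof:** Consider two paths from $x$ to $y'$. The first, $\gamma_1$, is the step $(x,x')$ followed by $\gamma_{x'y'}$. The second, $\gamma_2$, is $\gamma_{xy}$ followed by the step $(y,y')$. Since $x$ and $x'$ are close, both can be completed to closed paths by appending $\gamma_3=\gamma_{y'x'}\gamma_{x'x}$. The closed paths have lengths between $1$ and $3R+1\le m$.

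By Eqn. (5), both $r(\gamma_1)r(\gamma_3)$ and $r(\gamma_2)r(\gamma_3)$ lie in $[1-\eta,1+\eta]$. Hence $r(\gamma_2)\ge\frac{1-\eta}{1+\eta}r(\gamma_1)\ge(1-2\eta)r(\gamma_1)$. ■

For a close pair $(x,y)$, start the true chain at $x$ and a shadow at $y$. For $j\le t$, let $w_j(x,y)$ be the probability that the shadow succeeds within $j$ steps and that the chain is in good states at all times before the meeting.

**Lemma 2** *We have $h(x,y)\ge(1-2\eta)^jw_j(x,y)$.*

**Proof:** We use induction on $j$. If $x=y$, then $h=w_j=1$. If $x\ne y$ and either $j=0$ or $x$ is not good, then $w_j=0$.

In the remaining case, the pair moves to $(x',y')$ with probability $r(x,x')K(x,y;x',y')$ whenever $Q(x,x')>0$. Sum over close pairs $(x',y')$ with $K(x,y;x',y')>0$. The induction hypothesis and Lemma 1 give

$$\begin{aligned}(1-2\eta)^jw_j(x,y)&\le\sum K(x,y;x',y')(1-2\eta)r(x,x')h(x',y')\\&\le h(x,y)\sum K(x,y;x',y')r(y,y')\\&\le h(x,y)\sum_{y':\,Q(y,y')>0}Q(y,y')r(y,y')\le h(x,y).\end{aligned}$$

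The last inequality holds because $P(y,\cdot)$ is a probability vector. In particular, no observation of the chain at $y$ is required. ■

Let $f_1(x)$ be the probability that a shadow launched at $x$ fails. Let $f_2(x)$ be the probability, starting from $x$, that one of $X_0,\ldots,X_{t-1}$ is not good. We claim that

$$\|P(x,\cdot)-Q(x,\cdot)\|=\sum_{y:\,Q(x,y)>0}Q(x,y)(1-r(x,y))^+\le2\eta t+f_1(x)+f_2(x).\tag{6}$$

If $x$ is not good, then $f_2(x)=1$ and the claim is trivial. Suppose that $x$ is good. For the term $y=x$, Eqn. (5) gives $1-r(x,x)\le\eta$. For $y\ne x$, Lemma 2 gives $1-r(x,y)\le2\eta t+1-w_t(x,y)$. Since $\sum_yQ(x,y)(1-w_t(x,y))\le f_1(x)+f_2(x)$, the claim follows.

Markov's inequality gives $f_2(x)\le\delta^{-1}\sum_{j<t}E_x[V(X_j)]$. Using $P^s-Q^s=\sum_{i<s}P^i(P-Q)Q^{s-1-i}$ together with Eqns. (2) and (6), we obtain

$$\|P^s(x,\cdot)-Q^s(x,\cdot)\|\le2\eta st+\sum_{i<s}E_x[f_1(X_i)]+\frac s\delta\sum_{j<2t}E_x[V(X_j)]=\frac1{20}+E_x[Z].$$

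For the second statement, write $\varepsilon=\varepsilon(P)$. The laws of $j$-step paths under $P$ and $Q$ are within $j\varepsilon$ of each other. Hence $V\le m(2m\varepsilon)^2$. When $P=Q$, the chain and its shadow move according to $K$, so in general $f_1\le1/(100s)+t\varepsilon$. Therefore

$$E_x[Z]\le\frac1{100}+st\varepsilon+\frac{8stm^3\varepsilon^2}{\delta}\le\frac1{100}+B\varepsilon+2m^2B\varepsilon^2\le\frac1{50}.\qquad\blacksquare$$

### A.4 Proof of Proposition 4

We show that, for every $x$, there is a probability vector $\mu_x$ such that

$$M_0(x,\cdot)\ge\frac{\mu_x}{40B},\qquad\|\mu_x-\mu\|\le\frac14.\tag{7}$$

Suppose first that $E_x[\bar Z]\le1/10$. Let $\mu_x$ be the law of the final state in Step 1(a), so that $M_0(x,\cdot)\ge\mu_x/2$. Apply Proposition 3 at the start of each block, and then part 2 of Assumption 3. This gives

$$\|\mu_x-\mu\|\le\frac1n\sum_{i<n}E_x\|P^s(X_{i\ell},\cdot)-\mu\|\le E_x[\bar Z]+\frac1{20}+\frac1{10}\le\frac14.$$

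Suppose instead that $E_x[\bar Z]>1/10$. Since $\bar Z\le B$, the event $\{\bar Z>1/20\}$ has probability at least $1/(20B)$. Step 1(b) then gives Eqn. (7) with $\mu_x=\mu$.

Any two of the vectors $\mu_x$ have common mass at least $1/2$. Hence any two rows of $M_0$ have common mass at least $1/(80B)$.

Now assume that $\varepsilon(P)\le1/(200mB)$, which is less than $p/2$. Every step of a $Q$-path then has probability at least $p/2$ under $P$. From any state, a given target is reached within $D$ steps with probability at least $(p/2)^D$. A geometric variable with success probability $q$ has $L^4$ norm at most $3/q$, so waiting costs at most $H$.

Each block score lies in $[-B,B]$ and has conditional mean at most $1/50$. By the Azuma–Hoeffding inequality,

$$\Pr(\bar Z>1/20)\le\exp\big(-n(0.03)^2/(2B^2)\big)\le H^{-4}.$$

A round therefore costs at most $n\ell+H^{-1}H=n\ell+1$. ■

### A.5 Proof of Proposition 5

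By the strong Markov property, the basic coins for a given proposal $y$ are independent, with bias

$$\tfrac12(1-M(x,y))+\tfrac12M(o,y)=\tfrac12-\tfrac12\Delta(x,y).$$

After $i\le k$ doublings the bias is $\frac12-2^{i-1}\Delta(x,y)$. This stays in $[\frac38,\frac58]$ because $2^k<4N$ and $|\Delta|\le1/(16N)$. The final bias is $N\tilde M(x,y)/2$. Thus a proposal is accepted with probability $1/2$, and the accepted state has law $\tilde M(x,\cdot)$.

Suppose that a procedure of cost at most $a'$ is repeated $W$ times, where $W$ is a stopping time. The event $\{W\ge i\}$ is known before repetition $i$. By Minkowski's inequality, the total cost is at most $a'\sum_i\Pr(W\ge i)^{1/4}$. Each level of doubling therefore multiplies the cost by at most an absolute constant, and so does the repetition of proposals. A basic coin costs at most $H'+a$, which gives the result. ■

## B The Lower Bound for Graphs of Large Girth

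In this appendix $k$ denotes a time horizon.

**Lemma 3** *Let $\tau$ be a regenerative rule, let $S_1,S_2\subset S$ be disjoint, and let $P_1,P_2$ be any transition matrices. Start $P_i$ from a state of $S_i$, and let $\phi_i$ be the probability that $\tau\le k$ and $X_0,\ldots,X_k\in S_i$. Then $\phi_1+\phi_2\le1$.*

**Proof:** Choose a transition matrix that agrees with $P_i$ on the rows in $S_i$, for $i=1,2$. Let $P'$ be its mixture with the uniform matrix, the latter having weight $\epsilon>0$. Then $P'$ is irreducible, and $\nu_{P'}(S_i)\ge(1-\epsilon)^k\phi_i$. Add the two inequalities and let $\epsilon\to0$. ■

**Proof of Theorem 2:** Let $k=\lfloor q^{\Gamma/8-1}/20\rfloor$. If $k=0$, the result follows from $\tau\ge1$. Otherwise let $w$ be the least integer with $q^w\ge20k$. Then $q^w\le20qk$ and $w\le\Gamma/8$.

Start the walk from a uniform vertex and lift it to the $(q+1)$-regular tree. The lifted walk converges to an end of the tree, represented by a ray $z_0,z_1,\ldots$ from its starting point. We use the standard decomposition of the walk over its limit [20]. The ray is a non-backtracking random walk. Given the ray, the lifted walk is a Markov chain that holds with probability $1/2$, steps toward the end with probability $q/(2(q+1))$, and steps to each other neighbor with probability $1/(2q(q+1))$.

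Let the *tube* be the set of tree vertices within distance $w$ of $\{z_0,\ldots,z_k\}$. Off the ray, the distance to the ray is $q$ times as likely to decrease as to increase. An excursion from the ray therefore goes beyond distance $w$ with probability at most $q^{-w}$. The walk leaves the tube by time $k$ with probability at most $kq^{-w}\le1/20$.

Next we bound the probability that two vertices of the tube project to the same vertex of the graph. Such vertices are at tree distance at least $\Gamma$. There are then indices $i<j\le k$, with $j-i\ge\Gamma-2w\ge\Gamma/2$, for which the projections of $z_i$ and $z_j$ are within distance $2w$.

Put $h=\lceil\Gamma/2\rceil-1$. Given $z_0,\ldots,z_{j-h}$, the projection of $z_j$ is uniform on $q^h$ distinct vertices. A ball of radius $2w$ has at most $3q^{2w}$ vertices. The probability in question is therefore at most $3k^2q^{2w-h}$.

Now take two independent copies of the starting point and the ray. Each ray vertex projects to a uniform vertex, and $N\ge q^h$. The two projected tubes intersect with probability at most $3(k+1)^2q^{2w}/N\le12k^2q^{2w-h}$. Thus both tubes project injectively, onto disjoint sets $S_1$ and $S_2$, except on an event of probability at most

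$$18k^2q^{2w-h}\le7200\,k^4q^{2-h}\le1/10.$$

Outside this event, the conditional transition probabilities on tube $i$ project to rows of a transition matrix $P_i$ indexed by $S_i$. Let $\psi_i$ be the conditional probability, given ray $i$, that $\tau\le k$ and the lifted walk stays in its tube up to time $k$. Lemma 3 gives $\psi_1+\psi_2\le1$. On the exceptional event this sum is at most $2$. Taking expectations,

$$2\big(\Pr{}_\pi(\tau\le k)-\tfrac1{20}\big)\le1+\tfrac1{10}.$$

Hence $\Pr_\pi(\tau\le k)\le3/5$, and $E_\pi[\tau]\ge\frac25(k+1)\ge q^{\Gamma/8-1}/50$. ■

## C Verification of the Examples

### C.1 Proof of Corollary 1

Couple copies of the network by giving them the same events. Say that $y$ *covers* $x$ if it is obtained from $x$ by adding one customer. Under a common event, a covering pair either remains a covering pair or merges. Indeed, the extra customer moves only when it is alone at a station being served. It disappears when it leaves the network, when it is sent to a full station, or when only the smaller system has room for an incoming customer.

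Let $U_n(x)$ be the expected number of customers after $n$ steps from $x$. For a covering or equal pair $(x,y)$, the difference $\phi_n(x,y)=U_n(y)-U_n(x)$ is the probability that the pair has not merged by time $n$.

Run the pair $(X_j,Y_j)$ from $(x,y)$. The process $U_{n+1-j}(X_j)$, $0\le j\le n+1$, is a martingale with values in $[0,db]$. If $X_j\ne Y_j$, then $X_{j+1}$ equals each of $X_j$ and $Y_j$ with probability at least $p$. The next increment of the martingale therefore has conditional variance at least $\frac p2\phi_{n-j}(X_j,Y_j)^2$. Moreover, $E[\phi_{n-j}(X_j,Y_j)]=\phi_n(x,y)$. Summing the variances and using Jensen's inequality gives $(n+1)\frac p2\phi_n(x,y)^2\le(db)^2/4$, so

$$\phi_n(x,y)\le\frac{db}{\sqrt{np}}.\tag{8}$$

Any two states are joined by at most $2db$ covering pairs. By Eqn. (8), part 2 of Assumption 3 holds with $s=\lceil400(db)^4/p\rceil$.

If $Q(x,y)>0$, then each of $x$ and $y$ equals or covers their coordinatewise minimum $z$. This relation among the three states persists under common events. External arrivals and departures provide a closed path $x,z,y,z,x$, so the first two states are always close with $R=4$. By Eqn. (8), they fail to meet by time $t$ with probability at most $2db/\sqrt{tp}$. Parts 1 and 3 therefore hold with $t=\lceil(200sdb)^2/p\rceil$.

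It remains to treat the pilot run. For $j\ge1$, event $(i,j)$ can be recognized from the observed transition whenever its source is available and station $j$ is not full. A service at station $i$, which has probability $\sum_ja_{ij}$, can be recognized whenever station $i$ is nonempty. From any state, each of these situations arises within two steps with probability at least $p^2$. Successive occasions give independent Bernoulli trials.

By Hoeffding's inequality, a run of length $\mathrm{poly}(d,1/p,1/\epsilon)\ln(2/\zeta)$ estimates all these probabilities to within $\epsilon$, with probability at least $1-\zeta$. Zero rates are estimated as zero, and $a_{i0}$ and $a_{00}$ are obtained by subtraction. For an inverse polynomial $\epsilon$, the fitted model is a $(p/2)$-network with $\varepsilon(P)\le Cd^2\epsilon$, and Theorem 1(b) applies. If the fitted rates do not define a $(p/2)$-network, we substitute any such network, which preserves exactness. ■

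### C.2 Proof of Corollary 2

Take $p=c/d$, with $d\ge2$. Update the same site in both copies and couple the updates optimally, as in [4]. Suppose that the Hamming distance is $j$. Sum the probabilities of disagreement after an update over the sites that currently agree, and call the result $A$. Let $A'$ be the corresponding sum over the sites that disagree. The influence condition gives $A+A'\le\alpha j$.

The distance increases with probability $A/d$ and decreases with probability $(j-A')/d$. Its mean therefore contracts by a factor $1-(1-\alpha)/d$ at each step, so we may take $s,t=O(d\log d)$ with a probability at most $1/(200s)$ of not meeting by time $t$.

Also $A\le\alpha(j-A')$. Starting from $1$, the distance therefore exceeds $w$ before reaching $0$ with probability at most $\alpha^w$. This is at most $1/(200s)$ for some $w=O(\log d)$. States at Hamming distance at most $w$ are close with $R=2w$. Hence $\Lambda=t(d/c)^{2w}=d^{O(\log d)}$. ■
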